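\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Plog}{\Psi_{\log}}
\newcommand{\Plen}{\Psi_{\mathrm{len}}}
\newcommand{\Pvol}{\Psi_{\mathrm{vol}}}

\title{\textbf{Optimal Generalized Hyperrectangular Prediction Sets\\
without the Curse of Output Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized hyperrectangle is a prediction set that reports one subset of the
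real line for each output. Many conformal scores produce such sets. We determine
when a best score exists and how fast it can be learned. First, every
distribution has a score that is optimal at all coverage levels if and only if
the size criterion has diminishing returns. Expected log-volume at a fixed
resolution has this property, and expected volume does not. Our main result is a
polynomial-time conformal method that matches the expected log-volume of the best
generalized hyperrectangular predictor, at all levels simultaneously, up to a
coverage slack of order $(d^{1+1/\beta}/n)^{\beta/(\beta+M+1)}$. Here $n$ is the
sample size, $d$ the number of outputs, $M$ the number of features, and
$\beta\in(0,1)$ the smoothness of the conditional density. We prove that this
rate is minimax optimal in both $n$ and $d$. Its exponent does not involve $d$,
and no margin condition is needed. Over the same class, learning unrestricted
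minimum-volume sets requires exponentially many samples in $d$. Finally, for
discrete outputs and under the Small Set Expansion Hypothesis, we find the exact
threshold for approximating the volume of a single product set.
\end{abstract}

\section{Introduction}

Conformal prediction (CP) converts any nonconformity score into prediction sets
with finite-sample coverage \citep{vovk2005,papadopoulos2002}. The score
determines how large these sets are. When their shape is unrestricted, the best
choice is classical: by the Neyman--Pearson lemma, the negative conditional
density minimizes expected volume at every coverage level \citep{sadinle2019}.

With several outputs, density level sets are hard to read, and one often prefers
a Cartesian product. \citet{alami2026} study products of arbitrary
one-dimensional sets, which they name \emph{generalized hyperrectangles} (GH).
They show how to rectangularize a given score or density, and they measure
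experimentally how much volume this costs. Their work does not identify the
\emph{best} GH predictor. As we will see, rectangularizing even the true density
can be arbitrarily far from it.

Two questions follow. Is there an optimal score for GH sets, in the way that the
density is optimal for unrestricted sets? If so, can it be learned when the number
of outputs is large? There are reasons to doubt both. Optimal product sets at
different levels need not be nested. They depend on the joint law of the outputs,
which cannot be estimated in high dimension. Moreover, finding the smallest
product set that covers a given number of points is a hard combinatorial problem.
We show that all three obstacles disappear when size is measured by expected
log-volume.

\paragraph{Summary of contributions.}
(i) We characterize the size criteria for which an optimal GH score always
exists, and express this score as the minimizer of a convex loss
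(Section~\ref{sec:np}).
(ii) We determine the minimax rate for learning optimal GH sets, up to constants
that depend on neither $n$ nor $d$, and attain it by a polynomial-time conformal
method (Section~\ref{sec:learn}). The main tool is a new entropy bound for the
near-minimizers of a log-volume objective.
(iii) We find the trade-off between coverage and volume that is achievable in
polynomial time for one deterministic product set (Section~\ref{sec:single}).

\section{Background and Notation}
\label{sec:background}

\textbf{Setup and notation.}
Let $(X,Y)\sim P$ with $X\in\mathcal X\subseteq\R^M$ and $Y\in\R^d$, where
$M\ge1$ and $d\ge2$. Let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$. We
write $|\cdot|$ for Lebesgue measure on $\R$, $\#$ for cardinality, $e_j$ for the
$j$-th basis vector and $\mathbf 1$ for the all-ones vector.

A \emph{rule} is a tuple $H=(H_1,\dots,H_d)$ of jointly measurable sets
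$H_j(x,u)\subseteq\R$. It predicts the GH $H(x,u)=\prod_jH_j(x,u)$, and it is
\emph{deterministic} if it does not depend on $u$. Its length vector and its
miscoverage are
\[
\ell_H(x,u):=\big(|H_1(x,u)|,\dots,|H_d(x,u)|\big),
\qquad m(H):=\PP\big(Y\notin H(X,U)\big).
\]
For a rule built from data, such quantities are conditional on the data. We write
$H\vee K$ and $H\wedge K$ for the rules with coordinate sets $H_j\cup K_j$ and
$H_j\cap K_j$.

\paragraph{Conformal prediction.}
A \emph{max-score} is a function $s(x,y)=\max_js_j(x,y_j)$, where the $s_j$ are
measurable and may take infinite values. Let $\{s\le\lambda\}$ be the rule with
coordinate sets $\{z:s_j(x,z)\le\lambda\}$, and define $\{s<\lambda\}$ likewise.
The \emph{threshold rule} of $s$ at $(\lambda,\bar u)$ equals $\{s\le\lambda\}$
when $u\le\bar u$ and $\{s<\lambda\}$ otherwise. It covers $y$ exactly when
$(s(x,y),u)\le(\lambda,\bar u)$ in the lexicographic order.

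Split CP with random tie-breaking takes $(\lambda,\bar u)$ to be the
$\lceil(n+1)(1-\alpha)\rceil$-th smallest of the $n$ calibration pairs
$(s(X_i,Y_i),U_i)$, or $(\infty,1)$ if this index exceeds $n$. If the calibration
and test points are exchangeable, the resulting GH has marginal coverage at least
$1-\alpha$ \citep{vovk2005}.

\section{Size Criteria and Related Work}
\label{sec:criteria}

\begin{definition}
A \emph{size criterion} is a continuously differentiable function
$\Psi:[0,\infty)^d\to[0,\infty)$ such that $\Psi(0)=0$, all partial derivatives
are positive on $(0,\infty)^d$, and $\Psi(\mathbf 1+te_j)\to\infty$ as
$t\to\infty$ for each $j$. We set $\Psi=\infty$ if some length is infinite, and
define
\[
S(H):=\E\,\Psi\big(\ell_H(X,U)\big),\qquad
\OPT(\alpha):=\inf\{S(H):m(H)\le\alpha\},
\]
where the infimum is over all rules. By convention, $\OPT(\alpha)=\infty$ for
$\alpha\le0$.
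\end{definition}

The main examples are volume, total length and log-volume:
\[
\Pvol(\ell)=\prod_{j=1}^d\ell_j,\qquad
\Plen(\ell)=\sum_{j=1}^d\ell_j,\qquad
\Plog(\ell)=\sum_{j=1}^d\log(1+\ell_j/\delta).
\]
Up to an additive constant, $\Plog$ is the logarithm of $\prod_j(\delta+\ell_j)$.
The resolution $\delta>0$ is arbitrary but fixed. Without it, occasionally
predicting the empty set would give expected log-volume $-\infty$.

\paragraph{Hyperrectangular conformal methods.}
Max-scores are usually built from residuals or estimated quantiles
\citep{neeven2018,sampson2024}, or by profiling a multivariate score
\citep{alami2026}. These constructions guarantee coverage. They do not guarantee
a size close to $\OPT(\alpha)$.

\paragraph{Submodular size functions.}
Nested minimizers of parametric submodular problems go back to
\citet{topkis1978}. Two uses of this idea are the closest antecedents of our
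work. \citet{tatti2021} considers bands around a finite sample of time series. He
shows that total width minus a multiple of the number of covered series can be
minimized by a minimum cut, and that the solutions form a chain. \citet{bach2025}
considers set prediction with a general submodular size, including set covers and
concave functions of a measure. He obtains optimal randomized level sets and a
convex loss, and suggests that concavity can make estimation easier.
Theorem~\ref{thm:np}(a) and Proposition~\ref{prop:loss} adapt these ideas to
product sets, starting from the observation that log-volume is submodular in the
coordinate sets. The converse in Theorem~\ref{thm:np}(b), the minimax rates and
the approximation threshold have no counterpart in these works.

\paragraph{Efficiency guarantees.}
\citet{gao2025a} measure efficiency by a slack in coverage, as we do, and compete
with unions of intervals for one output. \citet{gao2025b} give algorithms and
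hardness results for competing with high-dimensional balls. For conditional
highest-density sets, \citet{ohn2026} obtains the minimax excess-mass rate
$n^{-2\beta/(2\beta+M+d)}$, up to logarithms, for smoothness $\beta\ge1$ under a
margin condition. This exponent vanishes as $d$ grows. That probabilities of
product sets are easier to estimate than densities is familiar from the cut norm
of graphons \citep{klopp2019}. This effect alone gives our rate for total length,
but it does not give the faster rate for log-volume.

\section{A Neyman--Pearson Lemma for Max-Aggregated Scores}
\label{sec:np}

We first treat $P$ as known. The proofs for this and the following sections are
in Appendix~\ref{app:proofs}.

\subsection{Existence of an Optimal Score}

\begin{definition}
A max-score is \emph{$\Psi$-optimal} for $P$ if, for every $\alpha\in(0,1)$, one
of its threshold rules $H$ satisfies $m(H)\le\alpha$ and $S(H)=\OPT(\alpha)$.
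\end{definition}

\paragraph{Example.}
The natural candidate is $-\log\min_j\sup_{y_{-j}}p(y\mid x)$, the rectangularized
true density of \citet{alami2026}. Let $Y$ be uniform on $[0,1]^d$ with
probability $1-\alpha$. Otherwise, let it be uniform on $N$ cubes of side $T/N$
placed along the diagonal of $[1,1+T]^d$. For large $N$, the density is highest on
the small cubes. Every nonempty sublevel set of the candidate then contains
$[1,1+T]^d$, although the unit cube already has coverage $1-\alpha$. As $T$ grows,
the excess size is unbounded for every criterion.

\paragraph{Assumption (D).}
The criterion has \emph{diminishing returns}:
\[
\Psi(\ell+v+w)+\Psi(\ell)\le\Psi(\ell+v)+\Psi(\ell+w)
\qquad\forall\,\ell,v,w\in[0,\infty)^d .
\]
Equivalently, every partial derivative of $\Psi$ is nonincreasing in every
variable.

\begin{theorem}
\label{thm:np}
Let $d\ge2$ and let $\Psi$ be a size criterion.
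\begin{itemize}
\item[(a)] If (D) holds, then every distribution $P$ has a $\Psi$-optimal
max-score. It can be chosen so that, for each $\lambda\in[0,\infty)$, its
threshold rules at $\lambda$ minimize $F_\lambda:=S+\lambda m$ over all rules.
\item[(b)] If (D) fails, then some $P$ has no $\Psi$-optimal max-score. One can
take $Y$ to be independent of $X$ and distributed as a mixture of three uniform
distributions on boxes.
\end{itemize}
\end{theorem}

Both $\Plen$ and $\Plog$ satisfy (D), whereas $\Pvol$ does not. Log-volume is the
borderline case among functions of $\prod_j(\delta+\ell_j)$. Indeed, a criterion
$\varphi\circ\Plog$ has partial derivatives
$\varphi'(\Plog(\ell))/(\delta+\ell_j)$, so it satisfies (D) exactly when
$\varphi$ is concave.

\subsection{A Convex Loss for the Optimal Score}

The optimal score can be described without the joint density. For bounded
measurable functions $f_j:\mathcal X\times[0,1]\to[0,\infty)$, define
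\[
\mathcal L(f;x,y):=\int_0^\infty
\Psi\big(|\{f_1(x,\cdot)>t\}|,\dots,|\{f_d(x,\cdot)>t\}|\big)\,dt
-\log\min_jf_j(x,y_j).
\]

\begin{proposition}
\label{prop:loss}
Assume (D), and let $Y\in[0,1]^d$ have a bounded conditional density. Then
$\mathcal L$ is convex in $f$, and $\E\,\mathcal L(f;X,Y)$ attains its minimum. For
every minimizer $f$, the max-score with $s_j=1/f_j$ on $[0,1]$ and $s_j=\infty$
elsewhere is $\Psi$-optimal.
\end{proposition}

For total length, the loss is simply
$\sum_j\int f_j(x,z)\,dz-\log\min_jf_j(x,y_j)$. The function $\min_jf_j$ has the
form of a rectangularized density. Its optimal factors are obtained by penalized
maximum likelihood, and in general they differ from the profiles of $p$.

\section{Learning the Optimal Score}
\label{sec:learn}

We now take $X\in[0,1]^M$ and $Y\in[0,1]^d$, and observe $n$ training points and
$n$ calibration points drawn i.i.d.\ from $P$.

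\subsection{The Procedure}

Divide each output axis $[0,1]$ into $k$ equal bins. A \emph{grid set} $G$ is a
choice of a union of bins on each axis. We identify it both with a subset of the
$dk$ bins and with the GH that it defines.

\begin{algorithm}[ht]
\caption{Split CP with an empirically optimal max-score}
\label{alg:main}
\begin{algorithmic}[1]
\Require criterion $\Psi$ satisfying (D), integers $b,k\ge1$, training and
calibration data
\State Partition $[0,1]^M$ into $b^M$ equal cubes
\For{each cube $Q$}
\State $\hat m_Q(G)\gets$ fraction of the training points with $X_i\in Q$ that
have $Y_i\notin G$
\Statex \hspace{\algorithmicindent}(use one arbitrary response if $Q$ contains no
training point)
\State For all $\lambda>0$, find a grid set $\hat G_Q(\lambda)$ minimizing
$\Psi(\ell_G)+\lambda\hat m_Q(G)$
\State For $x\in Q$, set
$\hat s_j(x,z)\gets\inf\{\lambda>0:z\in\hat G_Q(\lambda)_j\}$, with
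$\inf\emptyset=\infty$
\EndFor
\State \Return the split conformal rules $\hat H_\alpha$, $\alpha\in(0,1)$, of the
score $\hat s=\max_j\hat s_j$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:time}
The sets $\hat G_Q(\lambda)$ increase with $\lambda$. For $x\in Q$, both
$\{\hat s<\lambda\}$ and $\{\hat s\le\lambda\}$ minimize
$\Psi(\ell_G)+\lambda\hat m_Q(G)$. The score $\hat s$ can be computed with a
number of arithmetic operations and evaluations of $\Psi$ that is polynomial in
$n$, $d$, $k$ and $b^M$.
\end{proposition}

Since $\hat s$ depends only on the training data, $\hat H_\alpha$ has
finite-sample marginal coverage $1-\alpha$ for every $P$. Smoothness is needed
only to control its size.

\subsection{Minimax Rates}

\paragraph{Assumptions (B).}
Fix $\beta\in(0,1)$ and $L\ge10$. Let $\mathcal P_d$ be the class of distributions
whose conditional density, extended by zero to $\R^d$, satisfies for all
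$x,x',j,t$:\\[4pt]
(B1) $\|p(\cdot+te_j\mid x)-p(\cdot\mid x)\|_{L^1}\le L|t|^\beta$;\\[4pt]
(B2) $\|p(\cdot\mid x)-p(\cdot\mid x')\|_{L^1}\le L\|x-x'\|_\infty^\beta$.\\[4pt]
The law of $X$ is arbitrary, and the outputs may be strongly dependent. For
instance, (B1) holds for every mixture of product densities whose factors satisfy
it, whatever the number of components.

\begin{definition}
The \emph{coverage slack} of a rule $H$ at level $\alpha$ is
\[
\xi_\alpha(H):=\inf\big\{\xi>0:\ m(H)\le\alpha+\xi
\ \text{ and }\ S(H)\le\OPT(\alpha-\xi)\big\}\in[0,1].
\]
\end{definition}

The benchmark $\OPT$ ranges over all rules, with arbitrary measurable coordinate
sets and arbitrary dependence on $x$. A small slack also gives a small excess
size. Mixing a rule with the full cube shows that
$\OPT(\alpha-\xi)\le\OPT(\alpha)+\xi\,\Psi(\mathbf 1)/\alpha$ for $\xi<\alpha$.

\begin{theorem}
\label{thm:main}
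Let $\kappa=1$ if $\Psi=\Plog$ and $\kappa=2$ if $\Psi=\Plen$, and put
\[
\varepsilon_n:=\min\bigg\{1,\
\Big(\frac{d^{1+1/\beta}}{n}\Big)^{\frac{\beta}{\kappa\beta+M+1}}\bigg\}.
\]
\begin{itemize}
\item[(a)] Run Algorithm~\ref{alg:main} with
$b=\lceil\varepsilon_n^{-1/\beta}\rceil$ and
$k=\lceil(d/\varepsilon_n)^{1/\beta}\rceil$, or with $b=k=1$ if $\varepsilon_n=1$.
For fixed $M$, its running time is polynomial in $n$ and $d$, and
\[
\sup_{P\in\mathcal P_d}\ \E\sup_{\alpha\in(0,1)}\xi_\alpha(\hat H_\alpha)
\le C\varepsilon_n .
\]
\item[(b)] For every $\alpha\in(0,1)$ and every procedure that builds a rule
$\tilde H$ from $2n$ observations,
\[
\sup_{P\in\mathcal P_d}\ \E\,\xi_\alpha(\tilde H)\ge c\,\varepsilon_n .
\]
\end{itemize}
Here $C$ depends only on $(\beta,L,M,\delta)$, and $c>0$ depends only on
$(\alpha,\beta,M,\delta)$.
\end{theorem}

For log-volume, the number of observations needed to reach a small slack
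$\varepsilon$ is therefore of exact order
\[
d^{1+1/\beta}\,\varepsilon^{-1-(M+1)/\beta}.
\]
Unrestricted sets behave very differently over the same class.

\begin{proposition}
\label{prop:flexible}
Consider a procedure that builds measurable prediction sets of any shape from $2n$
observations and has marginal coverage at least $1-\alpha$ on $\mathcal P_d$.
There is a $P\in\mathcal P_d$ under which $Y$ lies in a set of volume at most
$2^{-d/2}$, while the procedure has expected volume at least
$1-\alpha-2n\,2^{-\lfloor d/2\rfloor}$.
\end{proposition}

Thus the best unrestricted set may be much smaller than the best GH, but
approaching it can take exponentially many observations. Polynomially many suffice
to approach the best GH.

\paragraph{Why log-volume gives a faster rate.}
Uniform convergence over the $2^{dk}$ grid sets gives an error of order
$\sqrt{dk/N}$ in a cube with $N$ observations. Improving this term to $dk/N$
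usually requires a margin condition on the distribution \citep{mammen1999}. For
log-volume, the curvature of the criterion takes the place of that condition. Fix
any distribution of $Y$ on $[0,1]^d$, and define the regret of a grid set by
\begin{equation}
\label{eq:regret}
R_\lambda(G):=\frac{\Psi(\ell_G)}{\lambda}+m(G)
-\min_{G'}\Big\{\frac{\Psi(\ell_{G'})}{\lambda}+m(G')\Big\}.
\end{equation}

\begin{lemma}
\label{lem:entropy}
Let $\Psi=\Plog$, $\lambda>0$ and $r\ge0$. Let $\mathcal F$ be a nonempty family of
grid sets that share one length vector and satisfy $R_\lambda\le r$. Then, for all
$G,G'\in\mathcal F$,
\[
\PP(Y\in G\,\triangle\,G')\cdot\log\#\mathcal F\ \le\ C\,dk\,r,
\]
where $C$ depends only on $\delta$.
\end{lemma}

The left side is the product of variance and entropy that appears in Bernstein's
inequality. The bound holds for every distribution and does not involve
$\lambda$, which is why all coverage levels can be treated at once.

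\section{The Volume of a Single Set}
\label{sec:single}

The criterion $S$ averages over the features and the tie-breaking variable. We now
ask what can be guaranteed for one deterministic set and its exact volume. To
avoid a resolution parameter, we use discrete outputs.

Given a list of $N$ points in $\mathbb Z^d$, possibly with repetitions, let
$V(\alpha)$ be the smallest cardinality of a product set that misses at most
$\alpha N$ of them. An \emph{$(A,B)$-approximation} is a product set that misses at
most $A\alpha N$ points and has cardinality at most $V(\alpha)^B$. The dimension
$d$ is part of the input.

\begin{theorem}
\label{thm:single}
Fix $A,B>1$ and $\alpha\in(0,1/A)$.
\begin{itemize}
\item[(a)] If $1/A+1/B<1$, an $(A,B)$-approximation can be found in polynomial
time.
\item[(b)] If $1/A+1/B>1$, finding one is NP-hard under the Small Set Expansion
Hypothesis of \citet{raghavendra2010}. This remains true if $V(\alpha)$ is the
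minimum over products of intervals only.
\end{itemize}
\end{theorem}

Part (a) is a standard Lagrangian rounding of the chain computed in
Algorithm~\ref{alg:main}. Part (b) shows that no efficient method has a better
trade-off. In particular, under the hypothesis, no polynomial-time algorithm
always returns a product set of cardinality at most $V(\alpha)$, even if it may
miss $A$ times as many points.

\section*{Conclusion}

Under expected log-volume, GH prediction has an optimal score, and this score can
be learned in polynomial time at a minimax rate whose exponent does not depend on
the number of outputs. Under expected volume, an optimal score need not exist.

The results have several limitations. They concern marginal coverage and average
size. As with density level sets, an optimal rule can be empty for some inputs,
and randomization at ties can be substantial. The constants for log-volume depend
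on the resolution $\delta$. The tuning of Algorithm~\ref{alg:main} uses $\beta$,
and we have not evaluated the method empirically. Smoothness $\beta>1$ remains
open, since higher-order kernels have negative weights, which destroy
submodularity.

\appendix
\section{Proofs}
\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:np}(a).}
By (D), $\Psi(\ell+v)-\Psi(\ell)\ge\Psi(\ell+\mathbf 1+v)-\Psi(\ell+\mathbf 1)$.
Hence $\Psi$ is strictly increasing in each variable, and it tends to infinity
when any variable does. We have $F_\lambda(H)=\int_0^1F_\lambda(H(\cdot,u))\,du$,
so a minimizer among deterministic rules is a minimizer among all rules. The empty
rule shows that $F_\lambda^*:=\inf F_\lambda\le\lambda$. Steps 1--3 concern
deterministic rules.

\emph{Step 1: submodularity and continuity.}
Apply (D) to the lengths of $H_j\cap K_j$, $H_j\setminus K_j$ and
$K_j\setminus H_j$. This gives $S(H\vee K)+S(H\wedge K)\le S(H)+S(K)$. As subsets
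of $\R^d$, $H\wedge K$ equals $H\cap K$ and $H\vee K$ contains $H\cup K$, so $m$
satisfies the same inequality. Thus $F_\lambda$ is submodular.

By monotone and dominated convergence, $S$ and $m$ are continuous along increasing
sequences of rules, and along decreasing sequences whose first term has finite
size. We obtain the following fact.
\begin{quote}
$(*)$ If $H^i$ is a monotone sequence, $H^i$ minimizes $F_{\lambda_i}$, and
$\lambda_i\to\lambda\in[0,\infty)$, then the limit of $H^i$ minimizes $F_\lambda$.
\end{quote}

\emph{Step 2: existence of minimizers.}
Choose $H^i$ with $F_\lambda(H^i)\le F_\lambda^*+2^{-i}$. The function
$F_\lambda-F_\lambda^*$ is nonnegative and submodular, hence subadditive under
$\vee$. So $K^i:=\bigvee_{i'\ge i}H^{i'}$ satisfies
$F_\lambda(K^i)\le F_\lambda^*+2^{1-i}$. The decreasing limit of the $K^i$ is a
minimizer.

\emph{Step 3: nesting.}
Let $H$ minimize $F_\lambda$ and let $K$ minimize $F_{\lambda'}$, where
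$0<\lambda<\lambda'$. By Step 1,
\begin{equation}
\label{eq:nest}
0\le\frac{F_\lambda(H\wedge K)-F_\lambda(H)}{\lambda}
+\frac{F_{\lambda'}(H\vee K)-F_{\lambda'}(K)}{\lambda'}
\le\Big(\frac1\lambda-\frac1{\lambda'}\Big)\big(S(H\wedge K)-S(H)\big)\le0 .
\end{equation}
Therefore $H\vee K$ minimizes $F_{\lambda'}$. For each positive rational $r$, pick
a minimizer $G^r$ of $F_r$, and define
\[
s_j(x,z):=\inf\{r:z\in G^r_j(x)\}\in[0,\infty].
\]
Then $\{s<\lambda\}=\bigvee_{r<\lambda}G^r$. A finite join of rules $G^r$
minimizes $F_{r'}$, where $r'$ is the largest index used. By $(*)$, the rule
$\{s<\lambda\}$ minimizes $F_\lambda$ for every $\lambda>0$.

\emph{Step 4: optimality.}
In this step we use only that $s_j\ge0$ and that $\{s<\lambda\}$ minimizes
$F_\lambda$ for a dense set of $\lambda>0$. By $(*)$, both $\{s<\lambda\}$ and
$\{s\le\lambda\}$ minimize $F_\lambda$ for every $\lambda\in[0,\infty)$; the rule
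$\{s<0\}$ is empty and does so trivially. Hence every threshold rule at $\lambda$
minimizes $F_\lambda$.

Comparison with the constant rule $[-T,T]^d$ gives
\[
m(\{s\le\lambda\})\le\Psi(2T\mathbf 1)/\lambda+\PP(Y\notin[-T,T]^d).
\]
So $s(X,Y)$ is almost surely finite. For each $\alpha\in(0,1)$, some threshold
rule $H$ at a finite $\lambda$ therefore has $m(H)=\alpha$. If $m(K)\le\alpha$,
then $S(K)\ge F_\lambda^*-\lambda\alpha=S(H)$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:np}(b).}
We construct two small boxes, each of which an optimal set must include entirely
or omit. One is included at one coverage level and the other at another level.

\emph{Step 1: a small violation of (D).}
Write $\Delta(\ell;v,w):=\Psi(\ell+v+w)-\Psi(\ell+v)-\Psi(\ell+w)+\Psi(\ell)$. By
continuity, $\Delta(\ell;v,w)>0$ for some $\ell,v,w\in(0,\infty)^d$. On the box
$[\ell,\ell+v+2w]$, the partial derivatives of $\Psi$ are uniformly continuous and
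lie between two positive constants. Since $d\ge2$, there is an $\eta>0$ such that
\begin{equation}
\label{eq:weights}
(1+\eta)\,\frac{\partial_j\Psi(z)\,h_j}{\sum_i\partial_i\Psi(z)\,h_i}<1
\qquad\text{for all $j$, all $z$ in this box, and $h\in\{v,w\}$.}
\end{equation}
For every integer $N\ge1$,
\[
\Delta(\ell;v,w)=\sum_{0\le i,i'<N}\Delta\big(\ell+(iv+i'w)/N;\ v/N,\ w/N\big).
\]
Let $\ell^0$ be the base point of a positive term. Take $N$ so large that, on
$[\ell^0,\ell^0+(v+2w)/N]$, each ratio $\partial_j\Psi/\partial_j\Psi(\ell^0)$ lies
between $(1+\eta)^{-1/2}$ and $(1+\eta)^{1/2}$.

Put $\ell^1=v/N$ and $\ell^2=tw/N$ with $t\in[1,2]$, and let
$c_i:=\Psi(\ell^0+\ell^i)-\Psi(\ell^0)>0$. For a suitable $t$ close to $1$, we
have $\Delta:=\Delta(\ell^0;\ell^1,\ell^2)>0$ and $c_1\ne c_2$. Relabel so that
$c_1<c_2$.

\emph{Step 2: partial inclusion is wasteful.}
Let $i\in\{1,2\}$ and $\ell^0\le z\le\ell^0+\ell^{3-i}$. For $\theta\in[0,1]^d$,
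set $g(\theta):=\Psi(z+(\theta_j\ell^i_j)_j)-\Psi(z)$. We claim that
\begin{equation}
\label{eq:indiv}
g(\theta)>g(\mathbf 1)\prod_j\theta_j\qquad\text{for }\theta\notin\{0,\mathbf 1\}.
\end{equation}
This is clear if some $\theta_j$ vanishes. Otherwise, let $a_j$ be proportional to
$\partial_j\Psi(\ell^0)\ell^i_j$ with $\sum_ja_j=1$, and put
$\bar\theta=\sum_ja_j\theta_j$. The derivative bounds of Step 1 give
$(g(\mathbf 1)-g(\theta))/g(\theta)\le(1+\eta)(1-\bar\theta)/\bar\theta$. By
Bernoulli's inequality, the weighted AM--GM inequality and \eqref{eq:weights},
\[
\frac{g(\mathbf 1)}{g(\theta)}
\le1+(1+\eta)\Big(\frac1{\bar\theta}-1\Big)
\le\bar\theta^{-(1+\eta)}
\le\prod_j\theta_j^{-(1+\eta)a_j}
<\prod_j\theta_j^{-1}.
\]

\emph{Step 3: the distribution.}
Choose $\tau>0$ with $\tau c_1<\Delta$. Then choose $\zeta\in(0,\tau)$ so small
that $c':=(\tau-\zeta)c_2/(1+\zeta)>\tau c_1$. Let $B_0,B_1,B_2$ be boxes with
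side vectors $\ell^0,\ell^1,\ell^2$ and with disjoint projections on every axis.
Let $Y$ be uniform on $B_i$ with probability $\pi_i$, where
\[
\pi_1=\omega c_1,\qquad\pi_2=\omega c_2/(1+\zeta),\qquad\pi_0=1-\pi_1-\pi_2,
\]
and $\omega>0$ is small.

Fix $\lambda\ge1/\omega$ and minimize $F_\lambda$ over constant rules. If such a
rule contains a fraction $\theta_{ij}$ of the $j$-th side of $B_i$, its coverage is
$\sum_i\pi_i\prod_j\theta_{ij}$. Deleting the parts outside these sides does not
increase $F_\lambda$. A minimizer thus exists, by compactness in $\theta$.

After this deletion, filling in $B_0$ raises the size by at most
$C_1\max_j(1-\theta_{0j})\le C_1(1-\prod_j\theta_{0j})$, where $C_1$ does not
depend on $\omega$. It lowers $\lambda m$ by $\lambda\pi_0(1-\prod_j\theta_{0j})$.
For small $\omega$, every minimizer therefore contains $B_0$ up to null sets. Its
lengths are then positive, so strict monotonicity shows that it has no part of
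positive measure outside the sides.

Now fix $i\in\{1,2\}$ and vary only $\theta=(\theta_{ij})_j$. By \eqref{eq:indiv},
for $\theta\notin\{0,\mathbf 1\}$,
\[
g(\theta)-\lambda\pi_i\prod_j\theta_j
>\big(g(\mathbf 1)-\lambda\pi_i\big)\prod_j\theta_j
\ge\min\{0,\ g(\mathbf 1)-\lambda\pi_i\}.
\]
Hence a minimizer has $\theta\in\{0,\mathbf 1\}$. Four candidates remain, and the
values of $F_\lambda-F_\lambda(B_0)$ are as follows:
\[
\begin{array}{c|cccc}
 & B_0 & B_0\vee B_1 & B_0\vee B_2 & B_0\vee B_1\vee B_2\\\hline
\lambda=(1+\zeta)/\omega & 0 & -\zeta c_1 & 0 & \Delta-\zeta c_1\\
\lambda=(1+\tau)/\omega & 0 & -\tau c_1 & -c' & \Delta-\tau c_1-c'
\end{array}
\]
The unique minimizer, up to null sets, is $B_0\vee B_1$ in the first row and
$B_0\vee B_2$ in the second.

The first of these has miscoverage $\pi_2$. Any optimal rule at level
$\alpha=\pi_2$ thus minimizes $F_{(1+\zeta)/\omega}$. Since $Y$ is independent of
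$(X,U)$, it equals $B_0\vee B_1$ almost surely, up to null sets. In the same way,
any optimal rule at level $\pi_1$ equals $B_0\vee B_2$. These two sets are not
nested, whereas any two threshold rules of one score are nested. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:loss}.}
We integrate the Lagrangian over its parameter, as in \citet{bach2025}. The first
term of $\mathcal L$ is the Choquet integral of $f$ with respect to a monotone
submodular set function on the disjoint union of $d$ copies of $[0,1]$. Such
integrals are convex \citep{choquet1954}. The second term is a maximum of convex
functions.

Let $T>0$ be an upper bound for $f$. For $0\le z\le T$ we have
$-\log z=-\log T+\int_0^T\mathbb I\{z\le t\}\,dt/t$. By Tonelli's theorem,
\begin{equation}
\label{eq:layer}
\E\,\mathcal L(f;X,Y)=-\log T+\int_0^TF_{1/t}\big(\{s<1/t\}\big)\,dt .
\end{equation}
A GH with length vector $\ell$ has conditional coverage at most
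$\|p\|_\infty\min(\ell_1,1)$. By concavity in $\ell_1$, it has size at least
$\Psi(e_1)\min(\ell_1,1)$. So the empty rule minimizes $F_\lambda$ for
$\lambda\le\Psi(e_1)/\|p\|_\infty$.

In the proof of Theorem~\ref{thm:np}(a), take $G^r$ empty for such $r$, and take
$G^r_j\subseteq[0,1]$ for all $r$. The resulting score has $f_j=1/s_j$ bounded, and
it minimizes the integrand in \eqref{eq:layer} for every $t$. It therefore
minimizes the risk. The minimum is finite because $f\equiv1$ has finite risk. Any
other minimizer must minimize the integrand for almost every $t>0$, since $T$ can
be taken arbitrarily large. Step 4 of that proof shows that its score is
$\Psi$-optimal. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:time}.}
The objective is submodular on the subsets of the $dk$ bins. Inequality
\eqref{eq:nest} and the strict monotonicity of $\Psi$ show that any minimizer at
$\lambda$ is contained in any minimizer at $\lambda'>\lambda$. The sets
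$\{\hat s<\lambda\}$ and $\{\hat s\le\lambda\}$ are the minimizers immediately to
the left and to the right of $\lambda$. By continuity, both are minimizers at
$\lambda$.

We compute the chain by the method of \citet{eisner1976}. The empty set is optimal
for small $\lambda$, and the set of occupied bins is optimal for large $\lambda$.
Given two known minimizers $G\subsetneq G'$, solve the problem at the value of
$\lambda$ where their objectives agree. If they are optimal there, this $\lambda$
is the score of all bins in $G'\setminus G$. Otherwise the new minimizer lies
strictly between them, and we recurse on both sides. This takes at most $2dk$
submodular minimizations per cube. Each needs a number of operations and function
evaluations that is polynomial in $dk$ \citep{schrijver2000}. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:entropy}.}
Let $\psi(t)=\log(1+t/\delta)$ and $\gamma=\frac12(1+\delta)^{-2}$. On $[0,1]$ we
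have $\psi'\le1/\delta$ and $\psi''\le-2\gamma$. Let $\ell$ be the common length
vector of $\mathcal F$.

\emph{Step 1: near-minimizers agree on most bins.}
Define, on all grid sets,
\[
\Phi(G):=R_\lambda(G)+\frac\gamma\lambda\,\|\ell_G-\ell\|_2^2 .
\]
Each map $t\mapsto\psi(t)+\gamma(t-\ell_j)^2$ is concave on $[0,1]$, so $\Phi$ is
submodular. It is also nonnegative, hence subadditive under both $\vee$ and
$\wedge$. On $\mathcal F$ it is at most $r$.

Take $G^1,\dots,G^t\in\mathcal F$, with join $G^\vee$ and meet $G^\wedge$. Both
have $\Phi\le tr$, so their length vectors are within Euclidean distance
$\sqrt{t\lambda r/\gamma}$ of $\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:spread}
\|\ell_{G^\vee}-\ell_{G^\wedge}\|_1\le w\sqrt t,
\qquad w:=2\sqrt{d\lambda r/\gamma}.
\end{equation}
In other words, any $t$ members of $\mathcal F$ agree on all but at most
$kw\sqrt t$ bins.

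\emph{Step 2: entropy.}
For a bin $e$, let $q_e\le1/2$ be the smaller of the proportions of members of
$\mathcal F$ that contain $e$ and that omit $e$. Draw $t+1$ members independently
and uniformly. If $q_e>1/t$, they disagree on $e$ with probability at least
$1-(1-q_e)^t\ge1/2$. Taking expectations in Step 1 gives
\[
\#\{e:q_e>1/t\}\le2kw\sqrt{t+1}\le3kw\sqrt t .
\]
Let $h$ be the binary entropy function. Group the bins according to
$q_e\in(2^{-i-1},2^{-i}]$. By subadditivity of entropy,
\begin{equation}
\label{eq:entropy}
\log\#\mathcal F\le\sum_eh(q_e)
\le3kw\sum_{i\ge1}2^{(i+1)/2}\,h(2^{-i})\le C\,kw,
\end{equation}
since $h(2^{-i})=O(i2^{-i})$.

\emph{Step 3: variance.}
The symmetric difference of the product sets $G$ and $G'$ lies in
$(G\vee G')\setminus(G\wedge G')$. By \eqref{eq:regret}, and by \eqref{eq:spread}
with $t=2$,
\[
\begin{aligned}
\PP(Y\in G\,\triangle\,G')
&\le m(G\wedge G')-m(G\vee G')\\
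&=R_\lambda(G\wedge G')-R_\lambda(G\vee G')
+\frac{\Psi(\ell_{G\vee G'})-\Psi(\ell_{G\wedge G'})}{\lambda}
\le2r+\frac{\sqrt2\,w}{\delta\lambda}.
\end{aligned}
\]
Multiply by $\log\#\mathcal F$. Use the trivial bound $\log\#\mathcal F\le dk$ for
the first term and \eqref{eq:entropy} for the second. The product is at most
$2dkr+Ckw^2/\lambda$, and $w^2/\lambda=4dr/\gamma$. \hfill$\square$

\medskip
The next lemma converts this bound into a rate within one cube.

\begin{lemma}
\label{lem:cube}
Let $\hat m$ be the empirical miscoverage of $N\ge0$ i.i.d.\ copies of
$Y\in[0,1]^d$, with one arbitrary point if $N=0$. Let $Z$ be the supremum of
$R_\lambda(\hat G)$ over all $\lambda>0$ and all grid sets $\hat G$ that minimize
$\Psi(\ell_G)+\lambda\hat m(G)$. For every criterion, $\E Z\le C\sqrt{dk/(N+1)}$.
For $\Psi=\Plog$,
\[
\E Z\le C\bigg(\frac{dk}{N+1}+\sqrt{\frac{d\log(k+1)}{N+1}}\bigg).
\]
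The constant $C$ depends at most on $\delta$.
\end{lemma}

\begin{proof}
Write $\nu=\hat m-m$. If $R_\lambda(G^*)=0$, the optimality of $\hat G$ gives
\begin{equation}
\label{eq:basic}
R_\lambda(\hat G)\le|\nu(\hat G)|+|\nu(G^*)| .
\end{equation}
In particular $Z\le2$, so we may assume $N\ge1$. The first claim follows from
Hoeffding's inequality and a union bound over the $2^{dk}$ grid sets.

For the second claim, consider each of the $(k+1)^d$ length vectors, and list its
grid sets in order of nondecreasing $m$. Let $J(G)$ be the position of $G$ in its
list, and let $G^\circ$ be the first entry of that list. Put
$v(G)=\PP(Y\in G\,\triangle\,G^\circ)$. None of these objects depends on $\lambda$
or on the sample.

Fix $t>0$, and set $z=d\log(k+1)+t$ and $z_G=z+2\log J(G)$. Apply Hoeffding's
inequality to each $G^\circ$ and Bernstein's inequality to each pair
$(G,G^\circ)$. Since $\sum_JJ^{-2}<2$, with probability at least $1-6e^{-t}$ every
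grid set satisfies
\[
|\nu(G^\circ)|\le\sqrt{\frac z{2N}},\qquad
|\nu(G)-\nu(G^\circ)|\le\sqrt{\frac{2v(G)z_G}{N}}+\frac{2z_G}{N}.
\]
For any $\lambda$, the first $J(G)$ entries of the list have regret at most
$R_\lambda(G)$. Lemma~\ref{lem:entropy} thus gives
$v(G)\log J(G)\le Cdk\,R_\lambda(G)$. We also have $v(G)\le1$ and
$\log J(G)\le dk$. On the above event, for all $G$ and all $\lambda$,
\[
|\nu(G)|\le C\sqrt{\frac{dk\,R_\lambda(G)}N}+CW\le\frac12R_\lambda(G)+C'W,
\qquad W:=\frac{dk}N+\sqrt{\frac zN}+\frac zN .
\]
Inserting this in \eqref{eq:basic} gives $Z\le4C'W$. It remains to integrate the
tail bound over $t$ and to use $\log(k+1)\le k$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(a).}
The slack is at most $1$, so assume $\varepsilon:=\varepsilon_n<1$. The choice of
$b$ and $k$ gives
\begin{equation}
\label{eq:tuning}
\frac{dk\,b^M}{n}
\le2^{M+1}\,\frac{d^{1+1/\beta}\varepsilon^{-(M+1)/\beta}}{n}
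=2^{M+1}\varepsilon^\kappa .
\end{equation}
In particular $dk\,b^M\le2^{M+1}n$, and Proposition~\ref{prop:time} gives the
running time.

\emph{Step 1: approximation by grid sets.}
Consider a cube $Q$ with $\pi_Q:=\PP(X\in Q)>0$. Let $p_Q$ be the density of $Y$
given $X\in Q$, and let $m_Q$ be the corresponding miscoverage. Then $p_Q$
satisfies (B1), and $\|p(\cdot\mid x)-p_Q\|_{L^1}\le Lb^{-\beta}$ for $x\in Q$.

Let $\Pi_j$ be the operator that averages over the bins of axis $j$. It is a
contraction in $L^1$, and
\[
\|p_Q-\Pi_jp_Q\|_{L^1}
\le k\int_{-1/k}^{1/k}\|p_Q(\cdot+te_j)-p_Q\|_{L^1}\,dt\le2Lk^{-\beta}.
\]
By telescoping, the histogram $\bar p_Q:=\Pi_1\cdots\Pi_dp_Q$ satisfies
\[
\|p(\cdot\mid x)-\bar p_Q\|_{L^1}\le Lb^{-\beta}+2dLk^{-\beta}\le3L\varepsilon
\qquad(x\in Q).
\]
Under $\bar p_Q$, the coverage of a GH $K\subseteq[0,1]^d$ depends only on the
fractions of the $dk$ bins that $K$ contains, and it is affine in each fraction.
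By (D), $\Psi(\ell_K)$ is concave in each fraction. So we can round the fractions
to $0$ or $1$, one at a time, without increasing the Lagrangian. Grid sets have
the same probability under $\bar p_Q$ as under $p_Q$. Hence, for every GH $K$ and
every $x\in Q$,
\begin{equation}
\label{eq:bias}
\min_G\Big\{\frac{\Psi(\ell_G)}\lambda+m_Q(G)\Big\}
\le\frac{\Psi(\ell_K)}\lambda+\PP(Y\notin K\mid X=x)+3L\varepsilon .
\end{equation}

\emph{Step 2: all threshold rules are nearly optimal.}
Let $Z_Q$ be the variable of Lemma~\ref{lem:cube} for the cube $Q$, and put
$\xi_0:=3L\varepsilon+\sum_Q\pi_QZ_Q$. Let $H$ be a threshold rule of $\hat s$ at
$\lambda\in(0,\infty)$. By Proposition~\ref{prop:time} and \eqref{eq:bias}, every
rule $K$ satisfies
\[
S(H)/\lambda+m(H)\le S(K)/\lambda+m(K)+\xi_0 .
\]
It follows that
\begin{equation}
\label{eq:oracle}
S(H)\le\OPT\big(m(H)-\xi_0\big).
\end{equation}
Taking $K=[0,1]^d$ and letting $\lambda\to\infty$ shows that threshold rules at
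$\infty$ have $m(H)\le\xi_0$. For them, \eqref{eq:oracle} holds by our convention
on $\OPT$. The threshold $0$ cannot occur in calibration, because $\hat s>0$.

\emph{Step 3: calibration.}
Condition on the training data. Let $V_i$ be the coverage of the threshold rule at
the $i$-th calibration pair. By the randomized probability integral transform, the
$V_i$ are i.i.d.\ uniform on $[0,1]$. The coverage of $\hat H_\alpha$ is their
$\lceil(n+1)(1-\alpha)\rceil$-th order statistic, or $1$ if this index exceeds
$n$.

Let $D_n$ be the Kolmogorov distance between their empirical law and the uniform
law. Then $|m(\hat H_\alpha)-\alpha|\le D_n+2/n$ for all $\alpha$. Together with
\eqref{eq:oracle}, this gives
\[
\sup_\alpha\xi_\alpha(\hat H_\alpha)\le\xi_0+D_n+2/n .
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality,
$\E D_n+2/n\le Cn^{-1/2}\le C\varepsilon$.

\emph{Step 4: summation over cubes.}
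The number $N_Q$ of training points in $Q$ is binomial, so
$\E(N_Q+1)^{-1}\le1/(n\pi_Q)$. Thus $\sum_Q\pi_Q\E(N_Q+1)^{-1}\le b^M/n$. Apply
Lemma~\ref{lem:cube} conditionally on $N_Q$, then Jensen's inequality and
\eqref{eq:tuning}. For total length,
\[
\E\sum_Q\pi_QZ_Q\le C\sqrt{dk\,b^M/n}\le C\varepsilon .
\]
For log-volume,
\[
\E\sum_Q\pi_QZ_Q
\le C\bigg(\frac{dk\,b^M}n+\sqrt{\frac{dk\,b^M}n\cdot\frac{\log(k+1)}k}\bigg)
\le C\varepsilon,
\]
because $\beta<1$ implies $\log(k+1)/k\le Ck^{-\beta}\le C\varepsilon$.
\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}(b).}
We use Assouad's method \citep{tsybakov2009}. Write $\Psi(\ell)=\sum_j\psi(\ell_j)$.
Let $r\in(0,\alpha/4]$ and $\rho\in(0,1/2]$ be parameters, and define
\[
I=[0,\tfrac12],\quad J=(\tfrac12,\tfrac12+r],\quad
\varphi(t)=\frac{\psi(t)}{\psi(\frac12+r)},\quad
\mu=1-\varphi(\tfrac12),\quad\varepsilon=\mu\rho .
\]
Concavity gives $r\psi'(1)/\psi(1)\le\mu\le2r\le\alpha/2$. Rescaling the size does
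not change the slack, so in this proof we use
$S(H)=\E\,\frac1d\sum_j\varphi(|H_j(X,U)|)$. Throughout, $X$ is uniform on
$[0,1]^M$.

\emph{Step 1: a base distribution.}
Under $P_0$, the response is independent of $X$. With probability $1-\mu$, it is
uniform on $I^d$. For each $j$, with probability $\mu/d$, its $j$-th coordinate is
uniform on $J$ and the others are independent and uniform on $I$. We claim that
every rule satisfies
\begin{equation}
\label{eq:base}
P_0(Y\in H)\le S(H).
\end{equation}
Suppose that $H_j$ contains fractions $\theta_j$ of $I$ and $\eta_j$ of $J$. Its
coverage is
\[
(1-\mu)\prod_j\theta_j+\frac\mu d\sum_j\eta_j\prod_{i\ne j}\theta_i
\le\frac1d\sum_j\big((1-\mu)\theta_j+\mu\eta_j\big).
\]
The function $\varphi(\theta/2+r\eta)-(1-\mu)\theta-\mu\eta$ is concave on
$[0,1]^2$. It vanishes at $(0,0)$, $(1,0)$ and $(1,1)$. At $(0,1)$ it equals
$\varphi(r)-\mu$, which is nonnegative by concavity of $\varphi$. The function is
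therefore nonnegative on the square, which proves \eqref{eq:base}.

\emph{Step 2: perturbations.}
Put $b=\lfloor\varepsilon^{-1/\beta}\rfloor$ and
$q=\lfloor\frac r2(d/\varepsilon)^{1/\beta}\rfloor$. Both are at least $1$, since
$\varepsilon\le r$ and $d\ge2$. Divide $[0,1]^M$ into $b^M$ equal cubes. For $x$ in
a cube $Q$, let $g(x)=2b\operatorname{dist}_\infty(x,\partial Q)\in[0,1]$. Its mean
is $\bar g=1/(M+1)$.

Divide $J$ into $q$ pairs of bins of length $h=r/(2q)\ge(\varepsilon/d)^{1/\beta}$.
Let $\chi_i$ equal $+1$ and $-1$ on the two bins of pair $i$, and $0$ elsewhere.
Let $\sigma=(\sigma_{Q,j,i})$ be a vector of $E:=b^Mdq$ signs. Define $P_\sigma$
from $P_0$ as follows: for $x\in Q$, replace the uniform density of coordinate $j$
on $J$ by
\[
z\mapsto\frac1r\Big(1+\rho\,g(x)\sum_{i=1}^q\sigma_{Q,j,i}\,\chi_i(z)\Big).
\]

We check that $P_\sigma\in\mathcal P_d$. Shift coordinate $j$ by $t$. The uniform
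factors on $I$, the uniform factor on $J$ and the perturbation together change by
at most
\[
2\min(1,2|t|)+\frac{2\mu}d\min\Big(1,\frac{|t|}r\Big)
+\frac{2\varepsilon}d\min\Big(1,\frac{|t|}h\Big)\le(4+4+2)|t|^\beta
\]
in $L^1$. This is (B1). The $L^1$ distance between the densities at $x$ and $x'$
is $\varepsilon|g(x)-g(x')|$ within a cube, and at most $\varepsilon(g(x)+g(x'))$
across cubes. In both cases it is at most
$2\varepsilon\min(1,b\|x-x'\|_\infty)\le2\|x-x'\|_\infty^\beta$. This is (B2).

\emph{Step 3: the gain from knowing $\sigma$.}
Let $K_j(x)$ consist of $I$ and the $q$ bins on which
$\sigma_{Q,j,i}\chi_i=+1$. Then
\[
P_\sigma(Y\in K)=1-\frac\mu2+\frac{\varepsilon\bar g}2,\qquad
S(K)=\varphi\Big(\frac12+\frac r2\Big)\le1-\frac\mu2+C_0r^2 .
\]
Here $C_0=0$ for total length. For log-volume, $C_0$ depends only on $\delta$, by
Taylor's theorem.

For total length, take $r=\alpha/4$. For log-volume, take $r=c_1\rho$, with a
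constant $c_1\le\alpha/2$ so small that $C_0r^2\le\varepsilon\bar g/4$. In both
cases $\varepsilon^\kappa\asymp\rho^2$, and
$S(K)\le P_\sigma(Y\in K)-\varepsilon\bar g/4$.

For $a\in[\alpha/2,\alpha]$, use $K$ with probability
$(1-a)/P_\sigma(Y\in K)\in[1-\alpha,1]$, and use the empty rule otherwise. This
shows that, under $P_\sigma$,
\begin{equation}
\label{eq:gain}
\OPT(a)\le1-a-\Gamma,\qquad\Gamma:=(1-\alpha)\,\varepsilon\bar g/4 .
\end{equation}
Let $D_\sigma(H):=P_\sigma(Y\in H)-P_0(Y\in H)$. If $\xi_\alpha(H)<\xi<\alpha/2$
under $P_\sigma$, then \eqref{eq:base} and \eqref{eq:gain} give
\[
1-\alpha-\xi-D_\sigma(H)\le P_0(Y\in H)\le S(H)\le1-\alpha+\xi-\Gamma .
\]
Consequently,
\begin{equation}
\label{eq:slacklower}
2\,\xi_\alpha(H)\ge\Gamma-D_\sigma(H).
\end{equation}
This also holds when $\xi_\alpha(H)\ge\alpha/2$, because
$|D_\sigma(H)|\le\varepsilon/2$ and $\Gamma+\varepsilon/2\le\alpha$.

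\emph{Step 4: the signs cannot be learned.}
The measure $P_\sigma-P_0$ is linear in $\sigma$. We can thus write
$D_\sigma(H)=\sum_e\sigma_ea_e(H)$, where $e$ ranges over the $E$ indices, $a_e$
does not depend on $\sigma$, and $|a_e|\le\varepsilon/(2E)$.

Flipping one sign changes the distribution only on a region of probability
$\mu/E$. The $\chi^2$ divergence between the two distributions is at most
$(\mu/E)(2\rho)^2/(1-\rho)\le8\mu\rho^2/E$. Let $T$ be the largest total variation
distance between the laws of $2n$ observations under two such neighbors. We have
$\mu\le2r$ and $E\ge2^{-M-2}\,r\,d^{1+1/\beta}\varepsilon^{-(M+1)/\beta}$. By
Pinsker's inequality,
\[
T^2\le\frac{8n\mu\rho^2}E
\le\frac{C\,n\,\varepsilon^{\kappa+(M+1)/\beta}}{d^{1+1/\beta}} .
\]
Choose $\rho=c_2\varepsilon_n^{\kappa/2}$, with a constant $c_2\le1/2$ so small
that $T\le(1-\alpha)\bar g/4$. Then $\varepsilon\asymp\varepsilon_n$.

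Draw $\sigma$ uniformly at random. Conditioning on all signs except $\sigma_e$
gives $\E[\sigma_ea_e(\tilde H)]\le\varepsilon T/(2E)$. Hence
$\E D_\sigma(\tilde H)\le\varepsilon T/2\le\Gamma/2$. By \eqref{eq:slacklower}, some
$\sigma$ has $\E\,\xi_\alpha(\tilde H)\ge\Gamma/4\ge c\,\varepsilon_n$.
\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:flexible}.}
Divide $[0,1]^d$ into $2^d$ cubes of side $1/2$, and draw
$N=2^{\lfloor d/2\rfloor}$ of them independently and uniformly. Let $Y$ be
independent of $X$ and follow the equal mixture of the uniform distributions on
these cubes. Every such mixture satisfies (B1) with constant $4$, and its support
has volume at most $2^{-d/2}$.

With probability at least $1-2n/N$, the test point comes from a mixture component
that produced none of the observations. On this event, after averaging over the
choice of cubes, the test response is uniform on $[0,1]^d$ and independent of the
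prediction set. So the average coverage is at most $2n/N$ plus the average
expected volume. Some choice of cubes has expected volume at least this average.
\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:single}(a).}
Choose a rational $\eta>0$ with $1/A+(1+\eta)/B\le1$. Round the increments of
$i\mapsto\log(1+i)$ on $\{0,\dots,N\}$ up to multiples of $\eta/(N+1)$. This gives
a rational, increasing, concave function $\psi$ with
$\log(1+i)\le\psi(i)\le(1+\eta)\log(1+i)$.

For each input point $z$, consider the product sets $H$ that contain $z$ and use
only observed coordinate values. Let $m(H)$ be the fraction of points missed. The
objective $\sum_j\psi(\#H_j-1)+\lambda m(H)$ is submodular. As in
Proposition~\ref{prop:time}, we compute in polynomial time a chain that starts at
$\{z\}$ and contains a minimizer for each $\lambda>0$. Among all these chains, we
return the smallest set with $m\le A\alpha$.

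To analyze the output, take an input point $z$ in an optimal set, and put
$v=\log V(\alpha)$. If $v=0$, then $\{z\}$ is optimal. Otherwise, let $H$ be the
minimizer at $\lambda=Bv/(A\alpha)$. Then
\[
\log\#H+\lambda m(H)\le(1+\eta)v+\lambda\alpha\le Bv .
\]
Both terms on the left are nonnegative, so $\#H\le V(\alpha)^B$ and
$m(H)\le A\alpha$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:single}(b).}
An \emph{$(a,a')$-biclique} of a bipartite graph is a complete bipartite subgraph
that contains at least a fraction $a$ of the left vertices and at least a fraction
$a'$ of the right vertices. We use Lemma~9 of \citet{manurangsi2017}. It states
that, under the Small Set Expansion Hypothesis and for every $\eta_0>0$, it is
NP-hard to distinguish graphs with a $(\frac12-\eta_0,\frac12-\eta_0)$-biclique
from graphs with no $(\eta_0,\eta_0)$-biclique.

\emph{Step 1: unbalanced bicliques.}
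Let $\pi\in(0,1)$ be a multiple of $2^{-t}$, and let $\eta>0$. We show that it is
also hard to distinguish graphs with a $(\pi-\eta,1-\pi-\eta)$-biclique from graphs
with no $(\eta,\eta)$-biclique. Take an instance with $\eta_0=\eta/t$. Form a new
bipartite graph on $t$-tuples of vertices, in which $u$ and $v$ are adjacent if
$u_i$ and $v_i$ are adjacent for \emph{some} $i$.

Suppose first that the original graph has a large biclique
$\mathcal A\times\mathcal B$. We may assume that the graph is large and, after
discarding vertices from the biclique, that both densities are within $\eta_0$ of
$1/2$. Let $\mathcal U$ consist of the $\pi2^t$ largest subsets of
$\{1,\dots,t\}$, with ties broken arbitrarily. This family is closed under taking
supersets. Put
\[
\mathcal A'=\big\{u:\{i:u_i\in\mathcal A\}\in\mathcal U\big\},\qquad
\mathcal B'=\big\{v:\{i:v_i\notin\mathcal B\}\notin\mathcal U\big\}.
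\]
If $u$ and $v$ are not adjacent, then
$\{i:u_i\in\mathcal A\}\subseteq\{i:v_i\notin\mathcal B\}$. This is impossible for
$u\in\mathcal A'$ and $v\in\mathcal B'$, so $\mathcal A'\times\mathcal B'$ is a
biclique. For uniform $u$ and $v$, each of the two index sets is within total
variation $t\eta_0$ of a uniform subset. The densities of $\mathcal A'$ and
$\mathcal B'$ are therefore at least $\pi-\eta$ and $1-\pi-\eta$.

Suppose next that the original graph has no $(\eta_0,\eta_0)$-biclique. We show by
induction on $t$ that any sets of left and right tuples, each of density at least
$t\eta_0$, contain a non-adjacent pair. The case $t=1$ is the assumption. For
$t>1$, consider on each side the first coordinates whose fiber has density at
least $(t-1)\eta_0$. They form a set of density at least $\eta_0$. Choose a
non-adjacent pair of such first coordinates, and apply the induction hypothesis to
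their fibers.

\emph{Step 2: parameters.}
Since $1/A+1/B>1$, there is a dyadic $\pi$ with $1-1/A<\pi<1/B$. Choose a rational
$w$ with $A\alpha<w<\min\{1,\alpha/(1-\pi)\}$. Then choose $\eta>0$ so small that
\[
w(1-\pi+\eta)\le\alpha,\qquad w(1-\eta)^2>A\alpha,\qquad B(\pi+\eta)<1-\eta .
\]
Finally, choose an integer $T\ge1/\eta$ with
$(T+1)^{B(\pi+\eta)}<(\eta T)^{1-\eta}$.

\emph{Step 3: the reduction.}
Take a graph from Step 1, and let its $d$ right vertices index the coordinates.
For each left vertex $u$ and each $i\in\{1,\dots,T\}$, create the point whose
$j$-th coordinate is $0$ if $j$ is adjacent to $u$, and $i$ otherwise. Give these
points equal weights with sum $w$, and give weight $1-w$ to the origin. These
weights can be realized by a list of polynomial length.

Suppose that there is a $(\pi-\eta,1-\pi-\eta)$-biclique
$\mathcal A'\times\mathcal B'$. Set $H_j=\{0\}$ for $j\in\mathcal B'$ and
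$H_j=\{0,\dots,T\}$ otherwise. This product of intervals covers the origin and all
points created from $\mathcal A'$. It misses weight at most
$w(1-\pi+\eta)\le\alpha$. Every $(A,B)$-approximation thus has cardinality at most
$(T+1)^{B(\pi+\eta)d}$.

Suppose instead that there is no $(\eta,\eta)$-biclique. Let $H$ be a product set
that misses weight at most $A\alpha$, and let $\mathcal S=\{j:\#H_j\le\eta T\}$.
If $\#\mathcal S\ge\eta d$, then more than a fraction $1-\eta$ of the left vertices
have a non-neighbor in $\mathcal S$. For each such vertex, $H$ covers at most
$\eta T$ of its $T$ points. So $H$ misses weight at least $w(1-\eta)^2>A\alpha$,
which is a contradiction. Hence $\#\mathcal S<\eta d$. Since $H$ is nonempty,
$\#H\ge(\eta T)^{(1-\eta)d}$.

By the choice of $T$, the cardinality of an $(A,B)$-approximation distinguishes
the two cases. \hfill$\square$

\end{document}
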